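\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rem}{\mathrm{Rem}}

\title{Nonlinear spatial public goods games with inertia:\\
a planar law for large groups under weak selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The critical synergy factor of the spatial public goods game with inertia is known when the benefit is linear in the number of contributors. We solve the nonlinear game on the square lattice under weak selection, in the limit where the group size $G$ and the ratio $N/G$ of population to group size are large. The benefit $f$, a function of the fraction $x$ of cooperators in a group, must have bounded variation and be Lipschitz near $x=0$ and $x=1$. It may jump in between. We prove that selection averages the marginal benefit against an explicit density, which does not depend on inertia. If $\log N\ll G$, this is the density known from well-mixed populations. If $\log N\gg G$, in particular if the population limit is taken first, it is $6x(1-x)$. In the latter regime, for unit cost and a nondecreasing benefit with $f(1)-f(0)=1$, the linear critical synergy factor is asymptotically divided by $6\int x(1-x)\,df$. A majority quorum is then optimal in this class, and the one-third law and risk dominance for multiplayer games give way to a single planar rule. We also obtain an exact averaging formula for every group size on finite, connected, non-complete transitive graphs.
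\end{abstract}

\paragraph{Highlights}
\begin{itemize}\itemsep0pt
\item Nonlinear games with large groups are solved on the square lattice under weak selection
\item For $\log N\gg G$, the shape of the benefit enters through the weight $6x(1-x)$
\item One lattice parameter controls the crossover from well-mixed to planar behavior
\item In large groups, the effects of inertia and of nonlinearity factorize
\end{itemize}

\section{Introduction}\label{intro}
Whether cooperation spreads depends on the game, on the population structure, and on the rule by which players revise their strategies. Under weak selection these influences can often be calculated~\cite{ohtsuki,allen}. For the linear public goods game on a transitive graph, the identity-by-descent method gives the exact synergy factor $r^\star$ above which cooperation is favored~\cite{su}. Wang and Szolnoki~\cite{ws} added an inertia parameter $\tau$, which makes players reluctant to abandon their strategy. Their threshold $r^\star(\tau)$ connects the death-birth and birth-death conditions, and on large lattices it grows with $\tau$. They noted that the solution is explicit because a linear game decomposes into pairwise games, and that general multiplayer games remain a challenge.

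Many public goods are not linear: they saturate, show increasing returns, or require a quorum. In well-mixed populations such games are well understood. The one-third law~\cite{nowak} and risk dominance extend to any number of players~\cite{kurokawa,gokhale}. For public goods, Wang, Liu, Chen and Szolnoki~\cite{qwang} recently showed that, under weak selection and rare mutation, only the return of a fully cooperative group decides which strategy is more abundant. The shape of the benefit is irrelevant there.

Much less is known in structured populations. The condition for success is linear in the payoffs~\cite{wu}, and its coefficients can be written as averages over neutral drift~\cite{chen,mcavoy}. Evaluating them requires correlations of about as many players as there are in a group. Exact values are available on the cycle~\cite{veelen}. On other regular graphs and hypergraphs, explicit conditions come from pair approximation and its relatives~\cite{li,pena,wps,sheng}, which do not register the dimension of a lattice. The rigorous reaction-diffusion theory of Ref.~\cite{cdp} requires at least three dimensions. We know of no closed-form condition for general nonlinear payoffs on a two-dimensional lattice.

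Our goal is to obtain such a condition for large groups, with arbitrary inertia. Let a group with a fraction $x$ of cooperators give each member the benefit $rf(x)$, at unit cost to each cooperator. Suppose that $f$ is nondecreasing, runs from $0$ to $1$, and is Lipschitz near both endpoints. If first the lattice and then the group size $G$ become large, the critical synergy factor under weak selection satisfies
\begin{equation}\label{headline}
 r_f^\star(\tau)\sim\frac{r^\star(\tau)}{6\int_0^1x(1-x)\,df(x)} .
\end{equation}
Thus the shape of the benefit matters in the plane, and enlarging the neighborhood does not restore the well-mixed answer. Theorem~\ref{main} also gives the full crossover between the two answers on finite lattices.

The calculation follows the local cooperator fraction across length scales. That this fraction behaves as a Wright--Fisher diffusion in logarithmic scale was discovered by Cox and Griffeath for the planar voter model~\cite{cg}. Z\"ahle, Cox and Durrett~\cite{zcd} proved the corresponding statement for finite samples in the stepping stone model, including the time change behind our crossover. The eigenfunction expansion that we use is Kimura's~\cite{kimura}, and $6x(1-x)$ is the classical equilibrium of the diffusion conditioned on non-fixation. The dominance of two-lineage terms in the plane was exploited in Ref.~\cite{cmp}. We need more than these results provide. Our estimates must hold at the rare places where strategies meet, uniformly in the lattice size, and a quorum game requires a local limit theorem for the composition of a whole group. We prove both directly.

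\section{Model}\label{model}
Players occupy an $L\times L$ square lattice with periodic boundaries, so $N=L^2$. Fix a norm on $\mathbb R^2$, and let $|y|$ be the induced distance of site $y$ from the origin $o$. The group centered on $i$ is $\Omega_i=\{j:|j-i|\le R\}$. It consists of $i$ and its $k$ neighbors, and $G=k+1$. Square and diamond neighborhoods give the group sizes $5,9,13,25$ of Ref.~\cite{ws}. Until the end of Section~\ref{seccond}, the lattice may be replaced by any finite, connected, vertex-transitive graph that is not complete.

Player $i$ cooperates ($s_i=1$) or defects ($s_i=0$). Let $x_g$ be the fraction of cooperators in $\Omega_g$. The payoff, averaged over the groups containing $i$, is
\begin{equation}\label{payoff}
 \pi_i=\frac1G\sum_{g\in\Omega_i}\bigl(rf(x_g)-s_i\,c(x_g)\bigr).
\end{equation}
Every symmetric two-strategy $G$-player game has this form for a suitable benefit $f$ and cost $c$. The linear game is $f(x)=x$, $c\equiv1$.

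Updating follows Ref.~\cite{ws}. A random player $i$ adopts the strategy of its neighbor $j$ with probability
\begin{equation}\label{rule}
 \frac{\exp(\delta\pi_j)}{\exp(\tau+\delta\pi_i)+\sum_{l\in\Omega_i\setminus\{i\}}\exp(\delta\pi_l)},
\end{equation}
and keeps its strategy with the remaining probability. Here $\delta$ is the selection strength and $\tau$ the inertia. Put
\[
 u=\frac{k}{k+e^\tau},\qquad \theta=\frac{u}{2-u}=\frac{k}{k+2e^\tau}.
\]
Fixation probabilities do not change if each player revises at rate $1/u$ in continuous time. Then $i$ copies $j$ at rate
\begin{equation}\label{rate}
 \frac{e^{\delta\pi_j}}{k(1-u)e^{\delta\pi_i}+u\sum_{l\in\Omega_i\setminus\{i\}}e^{\delta\pi_l}} .
\end{equation}
This also defines the process for $\tau=-\infty$ (death-birth updating) and for $\tau=+\infty$.

Initially $N\rho_0$ cooperators are placed uniformly at random, where $1\le N\rho_0\le N-1$. Let $\rho_C(\delta)$ be their fixation probability, so that $\rho_C(0)=\rho_0$. Cooperation is \emph{favored} if $\rho_C'(0)>0$ and \emph{disfavored} if $\rho_C'(0)<0$. The weak selection limit is therefore taken before any limit in $N$ or $G$.

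\section{Theoretical analysis}\label{theory}
Let $P$ be the transition matrix of the simple random walk, and $p^{(3)}$ its three-step return probability. We use the commuting symmetric matrices
\[
 M=\frac{I+kP}{G},\qquad \Delta=I-P,\qquad Q=(1-\theta)P+\theta P^2,\qquad
 \Lambda=I-Q=\Delta(I+\theta P).
\]
The vector of group fractions is $x=Ms$. We write $P_t=e^{-t\Delta}$, $\Gamma$ for the pseudo-inverse of $\Delta$, $e_y$ for the unit vector at $y$, and $\|w\|$ for the Euclidean norm.

\subsection{Neutral drift}
At $\delta=0$ the process is the voter model, whatever the inertia. Site $y$ flips at rate
\[
 d_y=\sum_zP_{yz}(s_y-s_z)^2\le1 .
\]
Denote the generator by $\mathcal L$. For a function $F$ vanishing at the two homogeneous states, define
\[
 \av F=\frac{1}{N\rho_0(1-\rho_0)}\int_0^\infty\E F(s(t))\,dt,\qquad
 [F]=\frac{\E F(s(0))}{N\rho_0(1-\rho_0)} .
\]
The bracket $\av\cdot$ integrates against a positive measure on the mixed states that is invariant under the symmetries of the graph. It is not a probability measure. Since fixation is certain,
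\begin{equation}\label{stat}
 \av{\mathcal LF}=-[F].
\end{equation}

Let $\eta_{yz}=\av{(s_y-s_z)^2}$. For $y\ne z$ we have $[(s_y-s_z)^2]=2/(N-1)$, so Eq.~\eqref{stat} gives $(\Delta\eta+\eta\Delta)_{yz}=2/(N-1)$, while $\eta_{yy}=0$. The solution is unique by the maximum principle. As $\Gamma$ has constant diagonal, it is
\begin{equation}\label{eta}
 \eta_{yz}=\frac N{N-1}(\Gamma_{oo}-\Gamma_{yz}).
\end{equation}
Hence, for a symmetric matrix $A$ with zero row sums and a vector $w$ with zero sum,
\begin{equation}\label{two}
 \av{s\cdot As}=\frac{N\operatorname{tr}(A\Gamma)}{2(N-1)},\qquad
 \av{(w\cdot s)^2}=-\frac12\sum_{y,z}w_yw_z\eta_{yz}=\frac{N\,w\cdot\Gamma w}{2(N-1)} .
\end{equation}
In particular, $\av{d_y}=1$.

\subsection{Updating strategies}
The rate~\eqref{rate} equals $P_{ij}\{1+\delta(\pi_j-\pi_i+u(\Delta\pi)_i)\}+O(\delta^2)$. Multiplying by $s_j-s_i$ and summing shows that the number of cooperators has drift
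\[
 \delta\,(2s\cdot\Delta\pi-u\,\Delta s\cdot\Delta\pi)+O(\delta^2)=\delta(2-u)\,s\cdot\Lambda\pi+O(\delta^2).
\]
The expected time integral of the drift is $N(\rho_C-\rho_0)$. In a finite absorbing chain, the mean occupation times of the mixed states are continuous in $\delta$. We obtain the usual first-order formula~\cite{chen,mcavoy},
\begin{equation}\label{first}
 \rho_C'(0)=(2-u)\rho_0(1-\rho_0)\av{s\cdot\Lambda\pi}.
\end{equation}

\subsection{The condition for cooperation success}\label{seccond}
The benefit part of $\pi$ is $rMf(x)$, with $f$ applied entrywise. Because $M$ commutes with $\Lambda$,
\begin{equation}\label{dir}
 s\cdot\Lambda Mf(x)=x\cdot\Lambda f(x)=\frac12\sum_{g,g'}Q_{gg'}(x_g-x_{g'})\bigl(f(x_g)-f(x_{g'})\bigr).
\end{equation}
Benefits therefore act through differences between nearby groups. Define
\[
 S(q)=\av{\one\{x_o>q\}(\Lambda x)_o},\qquad
 \bar S=\frac1G\sum_{m=0}^{G-1}S(m/G),\qquad
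 U=\sum_yM_{oy}\,s_y\bigl(1-(Qs)_y\bigr).
\]
Clearly $U\ge0$, and Eq.~\eqref{dir} for a step function shows that $S(q)\ge0$. We decompose $f$ into steps of height $f_m=f(\frac{m+1}G)-f(\frac mG)$ and use transitivity:
\begin{equation}\label{split}
 \frac1N\av{s\cdot\Lambda\pi}=r\sum_{m=0}^{G-1}S(m/G)f_m-\av{U\,c(x_o)}.
\end{equation}
The total weights are $\bar S=\av{s\cdot M^2\Lambda s}/N$ and $\av U=\av{s\cdot\Lambda s}/N$. Since $(M^2)_{oo}=1/G$ and $(M^2P)_{oo}=(2+k^2p^{(3)})/G^2$, Eq.~\eqref{two} gives
\begin{equation}\label{rstar}
 \av U=\frac{N-1-\theta}{2(N-1)},\qquad
 \frac{\av U}{\bar S}=\frac{(N-1-\theta)G^2}{N\{G+\theta(2+k^2p^{(3)})\}-(1+\theta)G^2}=:r^\star(\tau).
\end{equation}
This is the linear threshold of Ref.~\cite{ws}. Here $\bar S>0$, because the second eigenvalue of $P$ is nonnegative on a non-complete graph. Introduce the probability vectors
\[
 \beta_m=\frac{S(m/G)}{G\bar S}\quad(0\le m<G),\qquad
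 \gamma_m=\frac{\av{U\one\{x_o=m/G\}}}{\av U}\quad(1\le m\le G).
\]
They do not depend on $r$, $f$ or $c$. Equations~\eqref{first} and~\eqref{split} now prove the following.

\begin{theorem}\label{exact}
On a finite, connected, non-complete vertex-transitive graph, for every $\tau\in[-\infty,+\infty]$ and every game~\eqref{payoff}, the derivative $\rho_C'(0)$ is a positive multiple of
\begin{equation}\label{cond}
 \frac r{r^\star(\tau)}\sum_{m=0}^{G-1}G\beta_mf_m-\sum_{m=1}^G\gamma_m\,c(m/G).
\end{equation}
In particular, for $c\equiv1$, cooperation is favored if all marginal returns $rGf_m$ exceed $r^\star(\tau)$, and disfavored if all are below it.
\end{theorem}

\subsection{The weights for large groups}
We return to the square lattice. Its size will enter through the normalized Kemeny constant
\[
 \mathcal K=\frac{\operatorname{tr}\Gamma}{N-1}=\frac1{N-1}\sum_{\alpha\ne1}\frac1{1-\alpha},
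\]
where $\alpha$ runs over the eigenvalues of $P$. We show below that $\mathcal K-1$ is of order $G^{-1}\log(N/G)$.

For $n\ge1$, let $\lambda_n=n(n+1)/2$, and let $\varphi_n(x)$ be the derivative of the $n$th Legendre polynomial evaluated at $2x-1$. These polynomials satisfy $|\varphi_n|\le\lambda_n$ on $[0,1]$, are orthogonal for the weight $x(1-x)$, and obey
\begin{equation}\label{leg}
 \tfrac12\bigl(x(1-x)\varphi_n\bigr)''=-\lambda_n\varphi_n,\qquad
 \int_0^1x(1-x)\varphi_n^2\,dx=\frac{\lambda_n}{2(2n+1)} .
\end{equation}
For $\rho\in[0,1]$, define
\begin{equation}\label{nu}
 \nu_{K,\rho}(x)=
 \begin{cases}
 2\min\left\{\dfrac x\rho,\dfrac{1-x}{1-\rho}\right\}, & K=1,\\[3mm]
 \displaystyle x(1-x)\sum_{n\ge1}\frac{2(2n+1)}{\lambda_n^2}K^{1-\lambda_n}\varphi_n(\rho)\varphi_n(x), & 1<K<\infty,\\[4mm]
 6x(1-x), & K=\infty,
 \end{cases}
\end{equation}
with $\nu_{1,0}=2(1-x)$ and $\nu_{1,1}=2x$. Orthogonality, or two integrations by parts when $K=1$, gives
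\begin{equation}\label{numom}
 \int_0^1\nu_{K,\rho}\,\varphi_n\,dx=K^{1-\lambda_n}\varphi_n(\rho)/\lambda_n ,
\end{equation}
where $\infty^0=1$.

\begin{theorem}\label{main}
Consider square lattices with $R\to\infty$, $L/R\to\infty$, $\mathcal K\to K\in[1,\infty]$ and $\rho_0\to\rho\in[0,1]$. The inertia may vary arbitrarily along the sequence. Put $\nu=\nu_{K,\rho}$. Then
\[
 G\beta_{\lfloor Gq\rfloor}\longrightarrow\nu(q)
\]
uniformly on compact subsets of $(0,1)$ and in $L^1(0,1)$. If $f$ is a fixed function of bounded variation that is Lipschitz near $0$ and $1$, and $c$ is a fixed continuous function, then the sums in Eq.~\eqref{cond} satisfy
\begin{equation}\label{limits}
 \sum_mG\beta_mf_m\longrightarrow\int_0^1\nu\,df,\qquad
 \sum_m\gamma_m\,c(m/G)\longrightarrow\int_0^1\nu\,c\,dx .
\end{equation}
Moreover, $K=1$ exactly when $(\log N)/G\to0$, and $K=\infty$ exactly when $(\log N)/G\to\infty$.
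\end{theorem}

The next two subsections contain the proof. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the norm and on fixed test functions and exponents. They do not depend on $R$, $L$, $\rho_0$, $\tau$ or the scale $\ell$ introduced next. We take $R$ and $L/R$ large.

\subsection{Group composition across length scales}
We smooth the group fraction by a random walk of duration $\ell\ge0$:
\[
 a_\ell=P_\ell Me_o,\qquad X_\ell=a_\ell\cdot s,\qquad Z_\ell=\av{X_\ell(1-X_\ell)} .
\]
Thus $X_0=x_o$, and $X_\infty$ is the cooperator fraction of the whole lattice. Put
\[
 \ell_*=N/G,\qquad \hat\ell=1+\min(\ell,\ell_*),\qquad \epsilon_\ell=G^{-1}\log(1+\hat\ell).
\]
The following estimates are proved in Appendix~\ref{appwalk}.

\begin{lemma}\label{walk}
\begin{enumerate}\itemsep0pt
\item[(i)] $\|a_\ell\|_\infty\asymp\|a_\ell\|^2\asymp1/(G\hat\ell)$ and $\sum_ya_\ell(y)|y|\le CR\hat\ell^{1/2}$.
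\item[(ii)] $\|P_t(e_y-e_o)\|_1\le C(1+|y|/R)(1+t)^{-1/2}$.
\item[(iii)] The nonzero eigenvalues of $\Delta$ are at least $1/(C\ell_*)$.
\item[(iv)] $\eta_{oy}=1+O\bigl(G^{-1}\log(2+|y|/R)\bigr)$ for $y\ne o$.
\end{enumerate}
\end{lemma}

By (iv) and Eq.~\eqref{two}, every zero-sum vector $w$ satisfies
\begin{equation}\label{var}
 \av{(w\cdot s)^2}\le\frac12\|w\|^2+\frac CG\sum_{y,z}|w_y||w_z|\log\bigl(2+|y-z|/R\bigr).
\end{equation}
Also $Z_\ell=\frac12\sum_{y,z}a_\ell(y)a_\ell(z)\eta_{yz}$. Hence $Z_0=\frac12+O(1/G)$, $Z_\infty=\mathcal K/2$, and $Z'_\ell=(N\|a_\ell\|^2-1)/(N-1)\ge0$. Using (i) and (iii), we find
\begin{align}
 Z_\ell&=\frac12+\int_0^\ell\|a_t\|^2dt+O(1/G)\asymp1+\epsilon_\ell &&(\ell\le\ell_*),\label{Z}\\
 Z_\infty-Z_\ell&=\av{(X_\ell-X_\infty)^2}=O(1/G) &&(\ell\ge\ell_*).\label{Ztail}
\end{align}
It follows that $\mathcal K-1\asymp G^{-1}\log(N/G)$, which proves the last sentence of Theorem~\ref{main}.

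We shall differentiate in $\ell$ by one rule. Let $F$ be a smooth function of $\ell$ and of finitely many averages $P_\ell w\cdot s$, vanishing at the homogeneous states. Let $\Rem_y$ be the change of $F$ when $y$ flips, minus its linear approximation in these averages. Since $\mathcal L(P_\ell w\cdot s)=\frac{d}{d\ell}P_\ell w\cdot s$, Eq.~\eqref{stat} yields
\begin{equation}\label{ito}
 \frac d{d\ell}\av F=\av{\partial_\ell F}-\sum_y\av{d_y\Rem_y}-[F],
\end{equation}
where $\partial_\ell$ acts only on the explicit dependence on $\ell$.

The next lemma says that all averages of comparable scale nearly agree, even when states are weighted by a local disagreement. Let $\mathcal H$ be the set of functions
\[
 h=\sum_{y\ne z}\kappa_{yz}(s_y-s_z)^2\quad\text{with}\quad \kappa_{yz}\ge0,\quad\sum_{y\neq z}\kappa_{yz}\le1,\quad\av h\le2 .
\]
It contains each $d_y$ and $X_0(1-X_0)$. Write $\mathcal E_tF(s)=\E_sF(s(t))$. Then $\av F-\av{\mathcal E_tF}=\int_0^t[\mathcal E_{t'}F]\,dt'$, which is nonnegative for $F\ge0$. On pair functions, $\mathcal E_t$ moves $y$ and $z$ as random walks killed when they meet. Therefore $\mathcal E_t$ preserves $\mathcal H$. As $[h]\le2/(N-1)$ on $\mathcal H$, we also have
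\begin{equation}\label{shift}
 \av{\mathcal E_tF}=\av F+O(t/N)\qquad\text{if }|F|\le Ch\text{ for some }h\in\mathcal H .
\end{equation}

\begin{lemma}\label{palm}
Let $h\in\mathcal H$, and let $w,w'$ be probability vectors.
\begin{enumerate}
\item[(a)] $\av{\E_s\{h(s(t))\,(w\cdot s(t)-P_tw\cdot s)^2\}}\le6t\|w\|_\infty$.
\item[(b)] Suppose that $\|w\|_\infty,\|w'\|_\infty\le C/(G\hat\ell)$ and $\sum_y(w_y+w'_y)|y|\le JR\hat\ell^{1/2}$, with $J\ge1$. Then $\av{h\,|w\cdot s-w'\cdot s|}\le CJG^{-1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le t'\le t$, both $H=\mathcal E_{t-t'}h(s(t'))$ and $Y=P_{t-t'}w\cdot s(t')-P_tw\cdot s(0)$ are martingales, and $|Y|\le1$. With $\nabla_y$ denoting the change under a flip at $y$, the drift of $HY^2$ is
\[
 \sum_yd_y\bigl\{H(\nabla_yY)^2+\nabla_yH\,\nabla_y(Y^2)\bigr\}.
\]
We have $\sum_y(\nabla_yY)^2\le\|w\|_\infty$ and $|\nabla_y(Y^2)|\le2\|w\|_\infty$. The quantities $|\nabla_yH|$ are bounded by deterministic numbers whose sum is at most $2$. Since $\av{\mathcal E_th}\le2$ and $\av{\mathcal E_{t'}d_y}\le1$, the drift has $\av{\E_s\,\cdot}$-value at most $(2+4)\|w\|_\infty$. Integration proves (a).

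For (b), take $t=G^{1/2}\hat\ell$, so that $t/N\le2G^{-1/2}$. Equation~\eqref{shift}, part (a) and the Cauchy--Schwarz inequality give
\[
 \av{h\,|(w-w')\cdot s|}\le CG^{-1/4}+2\|P_t(w-w')\|_1 .
\]
Lemma~\ref{walk}(ii) bounds the last term by $CJG^{-1/4}$.
\end{proof}

Define a probability measure on $[0,1]$ by $\mu_\ell(\varphi)=\av{d_o\,\varphi(X_\ell)}$. It is the distribution of $X_\ell$ at the moments when the origin changes strategy.

\begin{lemma}\label{closure}
For a Lipschitz function $\varphi$ and $0\le t\le\ell\le\ell_*$,
\begin{align}
 \sum_ya_t(y)^2\av{d_y\,\varphi(X_\ell)}&=\|a_t\|^2\bigl(\mu_\ell(\varphi)+O(G^{-1/4})\bigr),\label{c1}\\
 \av{X_\ell(1-X_\ell)\varphi(X_\ell)}&=Z_\ell\bigl(\mu_\ell(\varphi)+O(G^{-1/4})\bigr),\label{c2}\\
 \av{U\varphi(X_0)}&=\tfrac12\mu_0(\varphi)+O(G^{-1/4}).\label{c3}
\end{align}
The constants depend on $\varphi$ only through its supremum and Lipschitz constant.
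\end{lemma}

\begin{proof}
Apply Lemma~\ref{palm}(b) with $h=d_y$ to $a_\ell$ and its translate by $y$. Translation invariance gives
\[
 \av{d_y\varphi(X_\ell)}=\mu_\ell(\varphi)+O\bigl(G^{-1/4}(1+|y|/(R\hat\ell^{1/2}))\bigr).
\]
Summing with the help of Lemma~\ref{walk}(i) proves Eq.~\eqref{c1}.

Next we treat the smallest scale. There are exact identities
\begin{align*}
 \sum_ya_0(y)d_y-2X_0(1-X_0)&=\sum_ya_0(y)(1-2s_y)\bigl((Ps)_y-X_0\bigr),\\
 U-X_0(1-X_0)&=-\sum_ya_0(y)s_y\bigl((Qs)_y-X_0\bigr).
\end{align*}
In each summand the last factor is $w\cdot s$ for a zero-sum vector with $\|w\|_1\le2$ and $\|w\|_\infty\le C/G$, supported within distance $3R$ of $o$. Thus
\[
 \av{w\cdot s}=0,\qquad \av{(w\cdot s)s_o}=-\tfrac12\sum_zw_z\eta_{oz}=O(1/G),\qquad \av{(w\cdot s)^2}=O(1/G).
\]
Let $\Xi$ be $(1-2s_y)\varphi(X_\ell)$ or $s_y\varphi(X_\ell)$. Replacing both $s_y$ and $X_\ell$ by $s_o$ turns $\Xi$ into an affine function $\Xi_0$ of $s_o$. By Lemma~\ref{walk} and Jensen's inequality, $\av{(\Xi-\Xi_0)^2}\le C(1+\epsilon_\ell)\le CZ_\ell$. Hence $\av{(w\cdot s)\Xi}=O(\sqrt{Z_\ell/G})$. Together with Eq.~\eqref{c1} at $t=0$, this proves
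\begin{equation}\label{base}
 \av{X_0(1-X_0)\varphi(X_\ell)}=\tfrac12\mu_\ell(\varphi)+O(G^{-1/4}Z_\ell),
\end{equation}
and also Eq.~\eqref{c3}.

Finally, the variance formula for the martingale $t\mapsto a_{\ell-t}\cdot s(t)$ reads
\begin{equation}\label{mart}
 X_\ell(1-X_\ell)=\mathcal E_\ell\{X_0(1-X_0)\}+\int_0^\ell\sum_ya_t(y)^2\,\mathcal E_{\ell-t}d_y\,dt .
\end{equation}
For $h\in\mathcal H$ and $t\le\ell$, consecutive members of the list
\[
 \av{\varphi(X_\ell)\,\mathcal E_th},\qquad \av{\varphi(X_{\ell+t})\,\mathcal E_th},\qquad
 \av{\mathcal E_t\{h\varphi(X_\ell)\}},\qquad \av{h\varphi(X_\ell)}
\]
differ by $O(G^{-1/4})$, by Lemma~\ref{palm}(b), Lemma~\ref{palm}(a) and Eq.~\eqref{shift}, respectively. We may therefore multiply Eq.~\eqref{mart} by $\varphi(X_\ell)$, take brackets and drop the operators $\mathcal E$, with total error $O(G^{-1/4}Z_\ell)$. Equations~\eqref{base}, \eqref{c1} and~\eqref{Z} then give Eq.~\eqref{c2}.
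\end{proof}

\begin{lemma}\label{macro}
If $\ell\le\ell_*$ and $\mathcal K/(2Z_\ell)\to K'$ along the sequence of lattices, then $\mu_\ell$ converges weakly to $\nu_{K',\rho}(x)\,dx$.
\end{lemma}

\begin{proof}
Fix $n\ge2$ and put $Y_\ell=\av{X_\ell(1-X_\ell)\varphi_n(X_\ell)}$. In Eq.~\eqref{ito}, the initial term is $O(1/N)$, and Eq.~\eqref{leg} gives $\Rem_y=-a_\ell(y)^2\{\lambda_n\varphi_n(X_\ell)+O(1/G)\}$. We use Eqs.~\eqref{c1} and~\eqref{c2}, and $\|a_\ell\|^2=Z_\ell'+O(1/N)$, to obtain
\[
 Y'_\ell=\lambda_n\frac{Z_\ell'}{Z_\ell}Y_\ell+O\bigl(G^{-1/4}Z_\ell'+1/N\bigr).
\]
Multiply by $Z_\ell^{-\lambda_n}$ and integrate up to $\ell_*$. Since $\lambda_n>1$, the error integral converges however large $Z_{\ell_*}$ is. By Eq.~\eqref{c2} again,
\begin{equation}\label{flow}
 \mu_\ell(\varphi_n)=(Z_\ell/Z_{\ell_*})^{\lambda_n-1}\mu_{\ell_*}(\varphi_n)+O(G^{-1/4}).
\end{equation}

Lemma~\ref{palm}(b), with $w'$ uniform, gives $\mu_{\ell_*}(\varphi_n)=\av{d_o\varphi_n(X_\infty)}+O(G^{-1/4})$. Observed at its jumps, the number of cooperators is a simple symmetric random walk. Its mean number of visits to $j$ before absorption is $N\rho_0(1-\rho_0)\nu_{1,\rho_0}(j/N)$. Consequently
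\[
 \av{d_o\varphi_n(X_\infty)}=\frac1N\sum_{j=1}^{N-1}\nu_{1,\rho_0}(j/N)\varphi_n(j/N)=\frac{\varphi_n(\rho_0)}{\lambda_n}+O(1/N).
\]
Equations~\eqref{flow}, \eqref{Ztail} and~\eqref{numom} show that all polynomial moments converge to those of $\nu_{K',\rho}$.
\end{proof}

Taking $\ell=0$ and using Eq.~\eqref{c3} proves the second limit in Eq.~\eqref{limits}.

\subsection{Sharp quorums}
The weight $S(q)$ is determined by groups whose composition lies within about $G^{-1/2}$ of $q$, so weak convergence is not enough. We bridge the remaining scales by a Gaussian interpolation in the manner of Lindeberg.

Let $q$ vary along the sequence with $q\to q_\infty\in(0,1)$. Constants may now depend on $q_\infty$. Put
\[
 v=2q(1-q),\qquad T=T(\ell)=G^{-11/10}+v\int_0^\ell\|a_t\|^2dt .
\]
As $\|a_t\|^2\ge1/N$, the function $T$ increases to infinity. We only use the range $T\le1$, in which
\begin{equation}\label{small}
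 1/G\le C\epsilon_\ell\le C(T+1/G)\le CT^{9/10},\qquad Z_\ell\le C .
\end{equation}
Let $\phi_T$ be the centered normal density of variance $T$. Choose a smooth cutoff $0\le\chi\le1$, with compact support in $(0,1)$ and equal to $1$ near $q_\infty$. Inside brackets, $\chi$ is evaluated at $X_\ell$, and $\phi_T$ and its derivatives at $\xi=X_\ell-q$. Define
\[
 D(\ell)=\av{\chi\,\phi_T}.
\]
Since $Z_\ell\le C$, the set of states with $X_\ell\in\operatorname{supp}\chi$ has bounded measure.

We need two estimates. First,
\[
 d_y-2X_\ell(1-X_\ell)=(1-2s_y)\bigl((Ps)_y-X_\ell\bigr)+(1-2X_\ell)(s_y-X_\ell).
\]
Suppose that $|w_y|\le\|a_\ell\|_\infty a_\ell(y)$ for all $y$, and sum this identity against $w$. Apply Eq.~\eqref{var} to the vectors $Pe_y-a_\ell$ and $w-(\sum_zw_z)a_\ell$. Jensen's inequality and Lemma~\ref{walk}(i) give
\begin{equation}\label{conc}
 \Bigl|\sum_yw_y(d_y-v)\Bigr|\le C\|a_\ell\|^2(\Theta+|\xi|)\quad\text{for some }\Theta\ge0\text{ with }\av{\Theta^2}\le\epsilon_\ell .
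\end{equation}
Second, a flip changes $X_\ell$ by at most $1/G\le\sqrt T$. Let
\[
 \Phi_j=(1+|\xi|/\sqrt T)\sup_{|\xi'-\xi|\le1/G}|\phi_T^{(j)}(\xi')| .
\]
For $p\ge2$, the Gaussian form gives $\Phi_j^p\le CT^{-p(j+1)/2}\sqrt T\phi_T(\xi)$. Therefore
\begin{equation}\label{gauss}
 \av{\chi\Phi_j^p}^{1/p}\le CT^{-(j+1)/2}\bigl(\sqrt T\,D\bigr)^{1/p}.
\end{equation}

\begin{lemma}\label{local}
We have $vD(\ell)\to\nu(q_\infty)$, uniformly on any range of $\ell$ on which $\sup T(\ell)\to0$.
\end{lemma}

\begin{proof}
Apply Eq.~\eqref{ito} to $F=\chi\phi_T$. Here $\partial_\ell F=\frac v2\|a_\ell\|^2\chi\phi_T''$, and
\[
 \Rem_y=a_\ell(y)^2\bigl\{\tfrac12\chi\phi_T''+O(G^{-1}\chi\Phi_3)+O(1)\bigr\}.
\]
The last term accounts for the variation of $\chi$, which occurs where $\phi_T$ and its derivatives are bounded. Since $F\le CT^{-1/2}X_\ell(1-X_\ell)$, the initial term is at most $CT^{-1/2}/N\le CT^{-1/2}\|a_\ell\|^2$. Equations~\eqref{small}--\eqref{gauss} and the Cauchy--Schwarz inequality give
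\[
 \Bigl|\frac{dD}{dT}\Bigr|\le C\bigl(T^{-5/4}\epsilon_\ell^{1/2}+T^{-3/4}+G^{-1}T^{-7/4}\bigr)\sqrt D+CT^{-1/2}
 \le CT^{-17/20}\sqrt{1+D}.
\]
Thus $\sqrt{1+D}$ varies by at most $C\sigma^{3/20}$ while $T\le\sigma\le1$.

Fix a small $\sigma>0$. Define $\ell_1$ by $T(\ell_1)=\sigma$, and let $\ell_1'=\min(\ell_1,\ell_*)$. The test function $\chi(x)\phi_\sigma(x-q)$ has a bounded Lipschitz constant. By Eq.~\eqref{Ztail} and the Cauchy--Schwarz inequality, replacing $X_{\ell_1}$ by $X_{\ell_1'}$ changes its bracket by $o(1)$. Consider any subsequence on which $2Z_{\ell_1'}\to\zeta$. Then $1\le\zeta\le\min(K,1+C\sigma)$. Equation~\eqref{c2} and Lemma~\ref{macro} give
\[
 D(\ell_1)\longrightarrow\zeta\int_0^1\frac{\chi(x)\phi_\sigma(x-q_\infty)}{2x(1-x)}\,\nu_{K/\zeta,\rho}(x)\,dx .
\]
If $K=1$, then $\zeta=1$. If $K>1$, then $\nu_{K/\zeta,\rho}\to\nu$ uniformly as $\sigma\to0$, by Eq.~\eqref{nu}. In either case the right-hand side tends to $\nu(q_\infty)/(2q_\infty(1-q_\infty))$ as $\sigma\to0$. The bound on the variation of $\sqrt{1+D}$ completes the proof.
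\end{proof}

We now evaluate $S(q)$. Put $b_\ell=\Lambda a_\ell$ and $W_\ell=b_\ell\cdot s$, so that $S(q)=\av{\one\{X_0>q\}W_0}$. The vector $b_\ell$ has zero sum, and $\|b_\ell\|_\infty\le\|a_\ell\|_\infty$. The matrix inequality $0\le\Lambda\le2\Delta$ gives $a_\ell\cdot b_\ell\ge0$ and $\|b_\ell\|\le CG^{-1/2}/(1+\ell)$. By translation invariance and Eq.~\eqref{two},
\begin{equation}\label{XW}
 \av{W_\ell}=0,\qquad \av{X_\ell W_\ell}=\frac N{N-1}\int_\ell^\infty a_t\cdot b_t\,dt\le C\|a_\ell\|^2 .
\end{equation}
At $\ell=0$ the second bracket equals $\bar S$, which is of order $1/G$ by Eq.~\eqref{rstar}.

For every even $p\ge2$ we claim that
\begin{equation}\label{mom}
 [W_\ell^p]\le C\|b_\ell\|^p/N,\qquad \av{W_\ell^p}\le CG^{-p/2}.
\end{equation}
For the first bound we may assume $\rho_0\le1/2$, by exchanging the strategies. Initially $W_\ell$ is a sum of $N\rho_0$ entries of $b_\ell$, drawn without replacement. Its $p$th moment is at most that for drawing with replacement~\cite[Theorem~4]{hoeffding}. For independent centered variables, Rosenthal's inequality~\cite{rosenthal} states that $\E(\sum Y_i)^p\le C\{\sum\E Y_i^p+(\sum\E Y_i^2)^{p/2}\}$. Here this is at most $C\rho_0\|b_\ell\|^p$, as required. The second bound follows from Eq.~\eqref{two} when $p=2$. For $p\ge4$, Eq.~\eqref{ito}, with $d_y\le1$ and $\av{d_y}=1$, gives
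\[
 -\frac d{d\ell}\av{W_\ell^p}\le C\|b_\ell\|^2\bigl(\av{W_\ell^{p-2}}+G^{-(p-2)/2}\bigr).
\]
Integration from $\ell$ to infinity proves the claim by induction.

Let $\ell_2=\min(G^2,\ell_*\log^2G)$. For $\ell\le\ell_2$, Lemma~\ref{walk} gives
\begin{equation}\label{range}
 T\le\frac{C\log^2G}G,\qquad \epsilon_\ell\le\frac{C\log G}G,\qquad
 \av{|W_\ell|}\le\sum_y|b_\ell(y)|\,\eta_{oy}\le C .
\end{equation}
Lemma~\ref{local} applies on this range, and in particular $D\le C$. Define
\[
 \Psi_T(x)=\int_{-\infty}^{x-q}\phi_T(z)\,dz,\qquad I(\ell)=\av{\Psi_{T(\ell)}(X_\ell)\,W_\ell}.
\]
Where $\chi\ne1$, the Gaussian factors appearing below are $O(e^{-\sqrt G})$. There they multiply $d_y$ or $|W_\ell|$, whose brackets are bounded. We may therefore insert $\chi$ with negligible error.

\emph{The value at $\ell=0$.} We have $|\one\{x>q\}-\Psi_T(x)|\le\min\{1,C\sqrt T\phi_T(x-q)\}$. H\"older's inequality and Eq.~\eqref{mom} with $p=12$ give
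\[
 |S(q)-I(0)|\le C\bigl(G^{-11/20}\bigr)^{11/12}G^{-1/2}=o(1/G).
\]

\emph{The value at $\ell=\ell_2$.} Uniformly in $T\le1$, the function $\Psi_T$ is a bounded affine function plus $O(x(1-x))$. The spectral decomposition and Lemma~\ref{walk}(iii) give $\av{W_{\ell_2}^2}\le Ca_{\ell_2}\cdot\Delta a_{\ell_2}\le CG^{-3}$. Hence Eq.~\eqref{XW} implies
\[
 |I(\ell_2)|\le C\|a_{\ell_2}\|^2+CG^{-3/2}=o(1/G),
\]
where we used $\ell_*\to\infty$.

\emph{The derivative.} For $F=\Psi_T(X_\ell)W_\ell$, abbreviating $a=a_\ell(y)$ and $b=b_\ell(y)$, we have
\[
 \Rem_y=ab\,\phi_T+\tfrac12a^2\phi_T'W_\ell+O\bigl(G^{-1}a^2(\Phi_2|W_\ell|+\Phi_1)\bigr),
\]
while $\partial_\ell F=\frac v2\|a_\ell\|^2\phi_T'W_\ell$. Apply Eq.~\eqref{conc} with $w_y=ab$ and with $w_y=a^2$. Equation~\eqref{ito} becomes
\[
 -I'(\ell)=vD(\ell)\,a_\ell\cdot b_\ell+O\bigl(T'(E_1+E_2+E_3)\bigr)+[F]+O(e^{-\sqrt G}),
\]
where Eqs.~\eqref{gauss} and~\eqref{mom} bound the error terms as follows:
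\begin{align*}
 E_1&=\av{\chi\phi_T(\Theta+|\xi|)}\le C\bigl(T^{-1/4}\epsilon_\ell^{1/2}+T^{1/4}\bigr),\\
 E_2&=\av{\chi|\phi_T'W_\ell|(\Theta+|\xi|)}\le CG^{-1/2}\bigl(T^{-7/8}\epsilon_\ell^{1/2}+T^{-1/4}\bigr),\\
 E_3&=G^{-1}\av{\chi(\Phi_2|W_\ell|+\Phi_1)}\le C\bigl(G^{-3/2}T^{-5/4}+G^{-1}T^{-3/4}\bigr).
\end{align*}
The first part of $E_2$ uses H\"older's inequality with exponents $4,4,2$. All other parts use the Cauchy--Schwarz inequality. By Eq.~\eqref{range} and $T\ge G^{-11/10}$, each $\int E_i\,dT$ is at most $G^{-9/8}$ times a power of $\log G$.

It remains to bound $[F]$. We have $|\Psi_T(x)-\Psi_T(0)|\le Cx$ and $|\Psi_T(1)-\Psi_T(x)|\le C(1-x)$. So the initial variance of $\Psi_T(X_\ell)$ is at most $C\rho_0(1-\rho_0)$. As $W_\ell$ has mean zero, Eq.~\eqref{mom} gives $|[F]|\le C\|b_\ell\|/N$. Its integral over $[0,\ell_2]$ is $O(G^{-3/2}\log G)$.

Collecting these estimates, and using Lemma~\ref{local} and Eq.~\eqref{XW}, we obtain
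\[
 S(q)=\int_0^{\ell_2}vD(\ell)\,a_\ell\cdot b_\ell\,d\ell+o(1/G)=\bigl(\nu(q_\infty)+o(1)\bigr)\bar S .
\]
Now $G\beta_{\lfloor Gq\rfloor}=S(q)/\bar S$, and the sequence $q\to q_\infty$ was arbitrary. This proves locally uniform convergence. Both sides are probability densities, so convergence in $L^1$ follows from Scheff\'e's lemma. Near the endpoints $|f_m|\le C/G$, and we use the $L^1$ convergence. Elsewhere we use uniform convergence and the bounded variation of $f$. This gives the first limit in Eq.~\eqref{limits} and completes the proof of Theorem~\ref{main}.\hfill$\square$

\subsection{Discussion}
\subsubsection{Inertia hinders cooperation by a common factor}
Let $\omega>0$ be the probability that the sum of two independent uniform points of the unit ball lies in that ball. Then $kp^{(3)}\to\omega$. For square and diamond neighborhoods, $\omega=(3/4)^2=9/16$.

\begin{corollary}\label{corr}
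In the setting of Theorem~\ref{main}, let $c\equiv1$ and $\int\nu\,df>0$. Far enough along the sequence, cooperation is favored exactly when $r$ exceeds a value $r_f^\star(\tau)$. This value is strictly increasing in $\tau$, and uniformly in $\tau$,
\begin{equation}\label{final}
 r_f^\star(\tau)\sim\frac{r^\star(\tau)}{\int_0^1\nu\,df}
 \sim\frac{G}{\left(1+\dfrac{\omega k}{k+2e^\tau}\right)\displaystyle\int_0^1\nu\,df}.
\end{equation}
\end{corollary}

\begin{proof}
The asymptotics follow from Theorems~\ref{exact} and~\ref{main} and Eq.~\eqref{rstar}. They are uniform because $\tau$ may vary along the sequence. By Eq.~\eqref{split}, $r_f^\star$ is a ratio of two positive affine functions of $\theta\in[0,1]$. It is therefore constant or strictly monotone. Finally, $r_f^\star(+\infty)/r_f^\star(-\infty)\to1+\omega>1$.
\end{proof}

The conclusion of Ref.~\cite{ws} that inertia hinders cooperation thus holds for all these nonlinear games. For square neighborhoods, passing from death-birth updating to unlimited inertia multiplies each threshold by a factor tending to $25/16$. The change takes place around $\tau=\log G$.

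\subsubsection{The shape of the benefit matters in the plane}
The case $K=\infty$ of Eq.~\eqref{final} is Eq.~\eqref{headline}. It covers the iterated limit, first $N\to\infty$ and then $G\to\infty$, because it holds whenever $N$ grows fast enough. Table~\ref{tab} lists some examples.

\begin{table}[h]
\centering
\caption{Large-group limit of $r^\star(\tau)/r_f^\star(\tau)$ for a single initial cooperator and any inertia. A larger value makes cooperation easier. Here $\alpha\ge1$ and $0<q<1$ are fixed.}\label{tab}
\medskip
\begin{tabular}{llcc}
\toprule
Benefit & $f(x)$ & $\log N\ll G$ & $\log N\gg G$\\
\midrule
Linear & $x$ & $1$ & $1$\\[1mm]
Increasing returns & $x^\alpha$ & $\dfrac2{\alpha+1}$ & $\dfrac{6\alpha}{(\alpha+1)(\alpha+2)}$\\[4mm]
Saturating & $1-(1-x)^\alpha$ & $\dfrac{2\alpha}{\alpha+1}$ & $\dfrac{6\alpha}{(\alpha+1)(\alpha+2)}$\\[4mm]
Quorum & $\one\{x>q\}$ & $2(1-q)$ & $6q(1-q)$\\
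\bottomrule
\end{tabular}
\end{table}

Among the nondecreasing benefits covered by Theorem~\ref{main} with $f(1)-f(0)=1$, the integral $6\int x(1-x)\,df$ is at most $3/2$. Equality holds only for a single step at $x=1/2$. A majority quorum therefore needs two thirds of the synergy of a linear good. This advantage persists for unlimited inertia and for pairwise comparison (Appendix~\ref{apppc}), where the linear threshold coincides with the well-mixed one.

The initial state is forgotten as $K$ grows. The first terms of Eq.~\eqref{nu} are
\[
 \nu_{K,\rho}(x)=x(1-x)\bigl\{6+10(2\rho-1)(2x-1)K^{-2}+O(K^{-5})\bigr\}.
\]
For an initial cooperator fraction of one half, the correction to the planar density is only of order $K^{-5}$. For a single cooperator, the mean of $\nu$ is $\frac12-\frac16K^{-2}$, which moves from the value $1/3$ of the one-third law to $1/2$.

\subsubsection{A planar rule for multiplayer games}
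Theorem~\ref{main} also covers a game with a fixed number $n$ of players, played within wide neighborhoods. Suppose that in each of its groups a player earns the expected payoff against $n-1$ members sampled with replacement. With $j$ cooperating co-players, let a cooperator earn $A_j$ and a defector $B_j$.

\begin{corollary}
In the setting of Theorem~\ref{main} with $(\log N)/G\to\infty$, cooperation is eventually favored, for every inertia and initial fraction, if
\begin{equation}\label{planar}
 \sum_{j=0}^{n-1}(j+1)(n-j)(A_j-B_j)>0 .
\end{equation}
It is eventually disfavored if the sum is negative.
\end{corollary}

\begin{proof}
Take $r=1$, and let $f$ and $c$ be the Bernstein polynomials with coefficients $B_j$ and $B_j-A_j$. Since $r^\star(\tau)\to\infty$, the first term of Eq.~\eqref{cond} tends to zero. The second is evaluated by
\[
 \int_0^16x(1-x)\binom{n-1}jx^j(1-x)^{n-1-j}dx=\frac{6(j+1)(n-j)}{n(n+1)(n+2)}.\qedhere
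\]
\end{proof}

In a large well-mixed population the corresponding weights are $n-j$ for the generalized one-third law and $1$ for risk dominance~\cite{kurokawa,gokhale}. Condition~\eqref{planar} agrees with risk dominance for two players. It differs from both rules as soon as $n\ge3$.

\section{Conclusion}
Under weak selection, a nonlinear spatial public goods game with unit cost obeys the linear threshold of Ref.~\cite{ws}, applied to an average of its marginal returns. For large groups on the square lattice we have determined this average. It is taken over the group compositions seen by players at the moments when they change strategy. In a sufficiently large planar population these compositions have density $6x(1-x)$, regardless of the initial fraction of cooperators and of inertia. Inertia and nonlinearity then enter the critical synergy factor as two separate factors.

The explicit formulas are limits for large groups. For small groups such as $G=5$, Theorem~\ref{exact} is exact, but its weights are not evaluated here. Benefits that jump at an endpoint, as in the volunteer's dilemma or under a unanimity rule, lie outside Theorem~\ref{main}. So does selection of fixed positive strength.

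\appendix
\section{Pairwise comparison}\label{apppc}
Under the Fermi rule with finite inertia~\cite{ws}, player $i$ picks a random neighbor $j$ and copies it with probability $1/\{1+\exp(\tau+\delta(\pi_i-\pi_j))\}$. After speeding up time by $1+e^\tau$, the copying rate is
\[
 P_{ij}\Bigl\{1+\delta\frac{e^\tau}{1+e^\tau}(\pi_j-\pi_i)\Bigr\}+O(\delta^2).
\]
Up to a positive factor in $\delta$, this is the expansion of Eq.~\eqref{rate} at $u=0$. Theorems~\ref{exact} and~\ref{main} therefore hold with $\theta=0$. Under the assumptions of Corollary~\ref{corr}, the threshold is independent of inertia and asymptotic to $G/\int\nu\,df$.

\section{Random walk estimates}\label{appwalk}
We prove Lemma~\ref{walk}. The ball $\Omega_o$ contains a centered square of side comparable to $R$, and $G\asymp R^2$. Hence $M=\varepsilon V+(1-\varepsilon)V'$, where $\varepsilon>0$ is fixed, $V$ averages over this square, and $V'$ is a stochastic convolution. Since $\Delta=(G/k)(I-M)$, the matrix $P_t$ is the product of a stochastic convolution and $\E V^n$, where $n$ is Poisson with mean $\varepsilon tG/k$.

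On $\mathbb Z^2$, for $n\ge1$, the kernel $V^n$ is a product of two symmetric unimodal distributions. Each is the law of a sum of $n$ uniform variables and has maximum at most $C/(R\sqrt n)$. A unit shift changes a unimodal distribution by twice its maximum in the $1$-norm. Its projection modulo $L$ is bounded by $1/L$ plus twice its maximum. On the torus we thus have
\[
 \|V^n(e_y-e_o)\|_1\le\frac{C|y|}{R\sqrt n},\qquad
 \|V^ne_o\|_\infty\le C\Bigl(\frac1{Gn}+\frac1N\Bigr).
\]
Average over $n$, using $\|e_y-e_o\|_1\le2$ and $\|Me_o\|_\infty=1/G$ when $n=0$. This gives (ii) and $\|a_\ell\|^2\le\|a_\ell\|_\infty\le C/(G\hat\ell)$.

The first-moment bound in (i) follows from the variance of the walk and the diameter of the torus. It places half of the mass of $a_\ell$ on at most $CG\hat\ell$ sites. The Cauchy--Schwarz inequality then gives $\|a_\ell\|^2\ge1/(CG\hat\ell)$, completing (i).

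By (ii), there is a time $t\le C\ell_*$ at which $P_t$ at least halves the oscillation of every function. Applying this to the eigenfunctions proves (iii).

For (iv), put $w=e_y-e_o$. On zero-sum vectors, $\Gamma=\frac kG(I+M)+M\Gamma M$. So Eq.~\eqref{two} gives
\[
 \frac{N-1}N\,\eta_{oy}=\frac k{2G}\,w\cdot(I+M)w+\int_0^\infty\|P_tMw\|^2dt .
\]
The first term is $1+O(1/G)$. For $t\le\ell_*$, parts (i) and (ii) give
\[
 \|P_tMw\|^2\le\|P_tMw\|_\infty\|P_tw\|_1\le\frac C{G(1+t)}\min\Bigl\{1,\frac{1+|y|/R}{\sqrt{1+t}}\Bigr\}.
\]
The integral of this bound is $O(G^{-1}\log(2+|y|/R))$. By (iii), the integral beyond $\ell_*$ is at most $C\ell_*\|P_{\ell_*}Mw\|^2\le C/G$. This proves (iv).\hfill$\square$

\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{ohtsuki} H. Ohtsuki, C. Hauert, E. Lieberman, M. A. Nowak, A simple rule for the evolution of cooperation on graphs and social networks, Nature 441 (2006) 502--505.
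\bibitem{allen} B. Allen, M. A. Nowak, Games on graphs, EMS Surv. Math. Sci. 1 (2014) 113--151.
\bibitem{su} Q. Su, A. Li, L. Wang, H. E. Stanley, Spatial reciprocity in the evolution of cooperation, Proc. R. Soc. B 286 (2019) 20190041.
\bibitem{ws} C. Wang, A. Szolnoki, Inertia in spatial public goods games under weak selection, Appl. Math. Comput. 449 (2023) 127941; arXiv:2302.10029.
\bibitem{nowak} M. A. Nowak, A. Sasaki, C. Taylor, D. Fudenberg, Emergence of cooperation and evolutionary stability in finite populations, Nature 428 (2004) 646--650.
\bibitem{kurokawa} S. Kurokawa, Y. Ihara, Emergence of cooperation in public goods games, Proc. R. Soc. B 276 (2009) 1379--1384.
\bibitem{gokhale} C. S. Gokhale, A. Traulsen, Evolutionary games in the multiverse, Proc. Natl. Acad. Sci. U.S.A. 107 (2010) 5500--5504.
\bibitem{qwang} Q. Wang, Y. Liu, X. Chen, A. Szolnoki, Evolutionary dynamics in public goods games with general frequency-dependent returns, arXiv:2607.16809 (2026).
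\bibitem{wu} B. Wu, A. Traulsen, C. S. Gokhale, Dynamic properties of evolutionary multi-player games in finite populations, Games 4 (2013) 182--199.
\bibitem{chen} Y.-T. Chen, Sharp benefit-to-cost rules for the evolution of cooperation on regular graphs, Ann. Appl. Probab. 23 (2013) 637--664.
\bibitem{mcavoy} A. McAvoy, B. Allen, Fixation probabilities in evolutionary dynamics under weak selection, J. Math. Biol. 82 (2021) 14.
\bibitem{veelen} M. van Veelen, M. A. Nowak, Multi-player games on the cycle, J. Theor. Biol. 292 (2012) 116--128.
\bibitem{li} A. Li, M. Broom, J. Du, L. Wang, Evolutionary dynamics of general group interactions in structured populations, Phys. Rev. E 93 (2016) 022407.
\bibitem{pena} J. Pe\~na, B. Wu, J. Arranz, A. Traulsen, Evolutionary games of multiplayer cooperation on graphs, PLoS Comput. Biol. 12 (2016) e1005059.
\bibitem{wps} C. Wang, M. Perc, A. Szolnoki, Evolutionary dynamics of any multiplayer game on regular graphs, Nat. Commun. 15 (2024) 5349.
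\bibitem{sheng} A. Sheng, A. McAvoy, Y. Tian, S. Zhang, A. Fontan, J. B. Plotkin, Hyperedge approximation for stochastic processes on higher-order networks, arXiv:2605.23444 (2026).
\bibitem{cdp} J. T. Cox, R. Durrett, E. A. Perkins, Voter model perturbations and reaction diffusion equations, Ast\'erisque 349 (2013).
\bibitem{cg} J. T. Cox, D. Griffeath, Diffusive clustering in the two dimensional voter model, Ann. Probab. 14 (1986) 347--370.
\bibitem{zcd} I. Z\"ahle, J. T. Cox, R. Durrett, The stepping stone model. II: Genealogies and the infinite sites model, Ann. Appl. Probab. 15 (2005) 671--699.
\bibitem{kimura} M. Kimura, Solution of a process of random genetic drift with a continuous model, Proc. Natl. Acad. Sci. U.S.A. 41 (1955) 144--150.
\bibitem{cmp} J. T. Cox, M. Merle, E. A. Perkins, Coexistence in a two-dimensional Lotka--Volterra model, Electron. J. Probab. 15 (2010) 1190--1266.
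\bibitem{hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. 58 (1963) 13--30.
\bibitem{rosenthal} H. P. Rosenthal, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, Israel J. Math. 8 (1970) 273--303.
\end{thebibliography}

\end{document}
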